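\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Permutation Symmetry Breaks the Monte Carlo Barrier\\ for Barron Functions}
\author{Claude}
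\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, Barron functions are approximated by $m$ neurons with squared
error $m^{-1}$ and learned from $M$ noisy samples with squared error $M^{-1/2}$, and
these Monte Carlo rates are optimal up to logarithms. We prove that permutation
symmetry breaks this barrier. For invariant Barron functions of $n$ points in
$[-1,1]^p$, group-averaged networks attain the rates $m^{-1}e^{-c\sqrt{\log m}}$ and
$M^{-1/2}e^{-c\sqrt{\log M}}$. This holds for every Lipschitz activation and every
data distribution, with constants independent of $n$. Lower bounds match both gains up
to a factor $\sqrt{\log\log}$ in the exponent, and networks without built-in symmetry
do not obtain them, even on invariant targets. The main step shows that the invariant
Barron ball lies within uniform distance $\epsilon$ of a linear space of dimension
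$\exp(C\log^2(1/\epsilon))$, where symmetric polynomials give only
$\exp(\epsilon^{-\Omega(1)})$. As a consequence, the class can be learned in
quasi-polynomial time under any distribution. The proof combines inequalities for
permanents with the sparsification of abelian Cayley graphs.
\end{abstract}

\section{Introduction}

Barron's theorem is a standard explanation of why two-layer networks remain useful in
high dimension. A function of bounded Barron norm on $[-1,1]^d$ is approximated by $m$
neurons with squared error $O(m^{-1})$ \cite{Barron}, and is learned from $M$ samples
with squared error $M^{-1/2}$ up to logarithmic factors \cite{EMW}. For ReLU and fixed
$d$ the rates improve to $m^{-1-3/d}$ \cite{SX} and, up to logarithms,
$M^{-(d+3)/(2d+3)}$ \cite{PN}. These improvements vanish once $d$ exceeds $\log m$ or
$\log M$.

Yang and Zhu \cite{YZ} asked how much of this can be improved by building a known
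finite symmetry $G$ into the network. They multiply the approximation bound by a factor
$\delta_{G,\Gamma,\sigma}\le1$, which depends on a family $\Gamma$ of admissible
parameter distributions. For the symmetric group they discuss values ranging from $1$
to $1/d!$. For estimation they show that the Rademacher bound does not get worse, and
they expect an actual reduction only under extra assumptions on the data distribution.
This leaves open whether symmetry gives any gain in the setting that makes Barron's
theorem valuable: the whole Barron ball, arbitrary data, and arbitrary dimension.

Other work on invariance does not reach this setting. For kernel methods, a finite group
multiplies the effective sample size by $|G|$ in the large-sample limit on a fixed
manifold \cite{BVB,TJ}. Translation-type groups give a gain polynomial in $d$ for
uniform high-dimensional data \cite{MMM}. Approximation rates of invariant
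architectures on H\"older classes \cite{SHLSD} have exponents that deteriorate with the
dimension. The closest dimension-free result is due to Bachmayr, Dusson, Ortner and
Thomas \cite{BDOT}. They show that symmetric polynomials of degree $D$ in any number of
points of $\R^p$ form a space of dimension at most $\exp(CD^{p/(p+1)})$. A ReLU neuron
needs degree of order $1/\epsilon$ for uniform accuracy $\epsilon$, so this gives
$\exp(C\epsilon^{-p/(p+1)})$ features for the invariant Barron ball.

In this paper we determine the gain for $G=S_n$ permuting $n$ points of $[-1,1]^p$,
which is the symmetry of sets, point clouds and identical particles. The table lists
worst-case bounds over $n$, the data distribution, and invariant targets of norm at
most one.
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
 & \multicolumn{2}{c|}{symmetry encoded} & not encoded\\
 & upper bound & lower bound & lower bound\\ \hline
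approximation & $Cm^{-1}e^{-c\sqrt{\log m}}$
 & $m^{-1}e^{-C\sqrt{\log m\log\log m}}$ & $m^{-1}(\log m)^{-C}$\\
generalization & $CM^{-1/2}e^{-c\sqrt{\log M}}$
 & $M^{-1/2}e^{-C\sqrt{\log M\log\log M}}$ & $cM^{-1/2}$\\
linear features & $e^{C\log^2(1/\epsilon)}$
 & $e^{c\log^2(1/\epsilon)/\log\log(1/\epsilon)}$ &
\end{tabular}
\end{center}
The upper bounds are Theorems~\ref{thm:width}--\ref{thm:gen}. They apply to the networks
and the regularized estimator of \cite{YZ}, under weaker hypotheses on the activation.
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:plain}. Thus permutation
invariance multiplies the effective sample size by $\exp((\log M)^{1/2+o(1)})$, which
exceeds every power of $\log M$. No group of coordinate permutations does better in
high dimension.

Both rates follow from the bound on the number of linear features. The average of a
plane wave over $S_n$ is a normalized permanent. Either it is negligible, or its phases
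can be shifted so that a Taylor polynomial of logarithmic degree approximates it. The
difficulty is that the alternative and the shifts depend jointly on the neuron and the
input. We show that a description of the neuron with $O(\log^2(1/\epsilon))$ bits is
enough to decide both. This description is a sparsifier of a Cayley graph, and we
obtain it by adapting work of Basu, Kothari, Meka and Tudose \cite{BKMT} and of Reis
and Rothvoss \cite{RR26}.

Finally, we state what is not settled. The factor $\sqrt{\log\log}$ between the upper
and lower exponents remains open, and our constants depend on $p$.

\section{Statistical learning of permutation-invariant Barron functions}

\subsection{Background and motivation}

Let $\Omega=([-1,1]^p)^n\subset\R^d$ with $d=np$, and let $G=S_n$ permute the points
$x_1,\dots,x_n$ of $x\in\Omega$. With $g$ uniform in $G$, the group average is
\[
 \cG f(x)=\E_g f(gx)=\E_g f(x_{g(1)},\dots,x_{g(n)}).
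\]

\begin{assumption}\label{as:act}
The activation $\sigma:\R\to\R$ is Lipschitz continuous.
\end{assumption}

This assumption is in force throughout. The letters $c,C$ denote positive constants that
depend only on $p$ and $\sigma$ and may change between occurrences. For a probability
measure $\mu$ on $\Omega$, $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

\begin{definition}[Barron norm and invariant networks \cite{EMW,YZ}]
Put $\nu(w,b)=\|w\|_1+|b|+1$. The Barron norm $\|f\|_\cB$ is the infimum of
$(\E\,a^2\nu(w,b)^2)^{1/2}$ over all laws of $(a,w,b)$ such that
$f(x)=\E\,a\sigma(w\cdot x+b)$ on $\Omega$. The invariant functions of finite norm form
the space $\cB^G$. For $\Theta=(a_k,w_k,b_k)_{k=1}^m$ put
\[
 f_m(x;\Theta)=\frac1m\sum_{k=1}^m a_k\sigma(w_k\cdot x+b_k),\qquad
 f_m^G=\cG f_m,\qquad
 \|\Theta\|_\cP^2=\frac1m\sum_{k=1}^m a_k^2\,\nu(w_k,b_k)^2 .
\]
\end{definition}

Restricting the laws to a family $\Gamma$, as in \cite{YZ}, only increases the norm, so
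our upper bounds hold for every $\Gamma$. By Cauchy--Schwarz and reweighting,
$\|f\|_\cB$ is also the infimum of $\int\nu\,d|\eta|$ over signed measures $\eta$ with
$f=\int\sigma(w\cdot x+b)\,d\eta(w,b)$. Hence it is a norm, and $\cG$ does not increase
it. Define
\[
 \cD=\bigl\{\pm\cG[\sigma(w\cdot x+b)]/\nu(w,b):\ w\in\R^d,\ b\in\R\bigr\},
\]
and let $\cF$ be the closed convex hull of $\cD$ in $C(\Omega)$. Then
\begin{equation}\label{eq:hull}
 f\in\|f\|_\cB\,\cF\quad(f\in\cB^G),\qquad f_m^G(\cdot;\Theta)\in\|\Theta\|_\cP\,\cF .
\end{equation}
With $u=w/\nu$ and $h(t)=\pm\sigma(\nu t+b)/\nu$, a normalized neuron has the form
\begin{equation}\label{eq:ridge}
 h(u\cdot x),\qquad \|u\|_1\le1,\qquad |h(0)|+\operatorname{Lip}(h)\le C .
\end{equation}
In particular $\cF$ is uniformly bounded by $C$. Reflect $h|_{[-1,1]}$ to a
$4$-periodic Lipschitz function. Parseval's identity for its derivative and
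Cauchy--Schwarz give
\begin{equation}\label{eq:fourier}
 h(t)=\sum_{l\in\Z}c_l\,e^{\ii\pi lt/2}\quad(|t|\le1),\qquad \sum_l|c_l|\le C .
\end{equation}

\subsection{Linear approximation of group-averaged neurons}

Without symmetry, every linear method suffers from the curse of dimensionality on the
Barron ball \cite{Barron}. Our main structural result removes this curse for the
invariant ball.

\begin{theorem}\label{thm:width}
For every $n\ge1$ and $0<\epsilon\le1/2$ there is a space $V$, spanned by at most
$\exp(C\log^2(1/\epsilon))$ bounded Borel functions on $\Omega$, such that
\[
 \sup_{f\in\cF}\ \inf_{f'\in V}\ \sup_{x\in\Omega}|f(x)-f'(x)|\le\epsilon .
\]
The spanning functions are explicit. All of them can be evaluated at a point with
$n\exp(C\log^2(1/\epsilon))$ elementary operations on real numbers.
\end{theorem}

We prepare the proof with four lemmas. The first is due to Carlen, Lieb and Loss
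\cite{CLL} for singletons; see \cite{BCLM} for general sets. We include the short
argument.

\begin{lemma}\label{lem:BL}
Let $I_1,\dots,I_k\subset\{1,\dots,n\}$ be disjoint, and let $F_l:S_n\to[0,\infty)$
depend only on $g|_{I_l}$. Then $\E_g\prod_lF_l\le\prod_l(\E_gF_l^2)^{1/2}$.
\end{lemma}

\begin{proof}
We may assume $F_l>0$. Let $\Delta U(g)=\sum_\tau(U(\tau g)-U(g))$, summed over all
transpositions. Put $U_l=e^{t\Delta}F_l^2$ and $H=\prod_lU_l^{1/2}$. Each $U_l$ still
depends only on $g|_{I_l}$. For fixed $g$ and $\tau$, at most two of the ratios
$U_l(\tau g)/U_l(g)$ therefore differ from $1$. By the arithmetic--geometric mean
inequality,
\[
 \partial_tH=H\sum_\tau\sum_l\frac12\Bigl(\frac{U_l(\tau g)}{U_l(g)}-1\Bigr)\ge\Delta H .
\]
So $\E_gH$ is nondecreasing in $t$. Compare $t=0$ with $t\to\infty$.
\end{proof}

For an $n\times n$ matrix $Z$ with entries of modulus one, write
\[
 P(Z)=\E_g\prod_iZ_{i\,g(i)},\qquad z(Z)=\frac1n\sum_{i,j}(1-Z_{ij}),\qquad
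 Z^{i'j'}_{ij}=Z_{ij}\overline{Z_{ij'}}\,\overline{Z_{i'j}}Z_{i'j'} .
\]
Thus $P(Z)$ is the permanent divided by $n!$. Part (i) of the next lemma is essentially
an inequality of Roos \cite{Roos}.

\begin{lemma}\label{lem:per}
\begin{enumerate}[(i)]
\item There are $i',j'$ with $|P(Z)|\le\exp\bigl(-\frac18\re z(Z^{i'j'})\bigr)$.
\item Write $Z_{ij}=e^{\ii\theta_{ij}}$ with $\theta_{ij}\in(-\pi,\pi]$, and put
$S=\sum_i\theta_{i\,g(i)}$ and $z=z(Z)$. Then $\E_ge^{2|S+\im z|}\le2e^{C\re z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $n=1$ is trivial. For $i\ne i'$, let $\gamma_{ii'}$ be the mean of
$1-\re Z^{i'j'}_{ij}$ over $j\ne j'$, and let $\gamma$ be the mean of the
$\gamma_{ii'}$. The mean of $\re z(Z^{i'j'})$ over all $(i',j')$ is
$(n-1)^2\gamma/n\le(n-1)\gamma$. It thus suffices to prove
$|P(Z)|\le e^{-(n-1)\gamma/8}$.

By averaging, there are $\lfloor n/2\rfloor$ disjoint pairs $\{i,i'\}$ with
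$\sum\gamma_{ii'}\ge(n-1)\gamma/2$. Exchanging $g(i)$ and $g(i')$ at random,
independently for each pair, preserves the law of $g$. Hence
\[
 |P(Z)|\le\E_g\prod_{\{i,i'\}}\tfrac12\bigl|1+Z^{i'g(i')}_{i\,g(i)}\bigr|
 \le\prod_{\{i,i'\}}\bigl(1-\gamma_{ii'}/2\bigr)^{1/2}\le e^{-(n-1)\gamma/8}.
\]
The middle step uses Lemma~\ref{lem:BL} and the identity
$|1+\zeta|^2/4=1-(1-\re\zeta)/2$ for $|\zeta|=1$.

(ii) On $[-\pi,\pi]$ we have $e^{\pm4\theta}\le1\pm4\sin\theta+C(1-\cos\theta)$.
Lemma~\ref{lem:BL} with singletons gives
\[
 \E_ge^{\pm2S}\le\prod_i\Bigl(\frac1n\sum_je^{\pm4\theta_{ij}}\Bigr)^{1/2}
 \le\exp(\mp2\im z+C\re z).\qedhere
\]
\end{proof}

The third lemma provides the short description of a neuron. Its real part is the
sparsification theorem of \cite{BKMT}. We also need the imaginary part, so we adapt
their proof. The volume bound by character symmetry is theirs. The passage from a
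one-sided volume bound to a sparsifier follows \cite{RR26}, with a fixed-point step in
place of the symmetrization theorem used there. We use two known facts.
\begin{itemize}
\item (Milman--Pajor \cite{MP}.) A convex body $Q\subset\R^k$ with barycenter $\beta$
satisfies $\vol((Q-\beta)\cap(\beta-Q))\ge2^{-k}\vol(Q)$.
\item (Partial coloring \cite{RR23}, in the form of \cite[Theorem 7]{RR26}.) For each
$c_0>0$ there is $C'$ with the following property. If $U\subset[-1,1]^k$ is a symmetric
convex body of volume at least $c_0^k$, then some $v\in C'U\cap[-1,1]^k$ has at least
$k/2$ coordinates equal to $\pm1$.
\end{itemize}

\begin{lemma}\label{lem:sparse}
Let $A$ be a finite abelian group with $\ell=\log|A|>0$, let $\chi_1,\dots,\chi_n$ be
characters of $A$, and put $\Psi_\omega(y)=\sum_i\omega_i(1-\chi_i(y))$. There is
$\omega\in\{0,1,\dots,2n\}^n$ with at most $C\ell$ nonzero entries such that
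\[
 |\Psi_\omega(y)-\Psi_{\mathbf1}(y)|\le\tfrac12\re\Psi_{\mathbf1}(y)+C\ell
 \qquad\text{for all }y\in A .
\]
\end{lemma}

\begin{proof}
Let $\omega\ge0$ have support of size $k\ge\ell$. We first find $\omega'\ge0$ with
support of size at most $7k/8$ and
\begin{equation}\label{eq:step}
 |\Psi_{\omega'}-\Psi_\omega|\le C\sqrt{\ell/k}\,\re\Psi_\omega .
\end{equation}
Index all vectors by the support of $\omega$, and multiply them entrywise. Let
$D\subset\mathbb C^k$ be the closed unit polydisc. For $\tau\in(0,1]^k$ define the
convex set
\[
 Q_\tau=\{s\in D:\ \re\Psi_{s\tau\omega}(y)\ge0\text{ for all }y\in A\}.
\]
Given $s\in D$, let $y_0$ maximize $\re\sum_is_i\tau_i\omega_i\chi_i(y)$. Then
$(s_i\chi_i(y_0))_i\in Q_\tau$. So $|A|$ rotated copies of $Q_\tau$ cover $D$, and
$\vol(Q_\tau)\ge e^{-\ell}\vol(D)$.

Replacing $y$ by $-y$ shows that $Q_\tau$ is closed under conjugation. Its barycenter
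$\beta=\beta(\tau)$ is therefore real. By Jensen's inequality and Hoeffding's lemma,
\[
 e^{\|\beta\|_2^2}\le\E_{s\in Q_\tau}e^{\beta\cdot\re s}
 \le e^\ell\,\E_{s\in D}e^{\beta\cdot\re s}\le e^{\ell+\|\beta\|_2^2/2},
\]
so $\|\beta\|_2^2\le2\ell$. Moreover $Q_\tau$ consists of those $s\in D$ for which
$s\tau$ lies in a fixed convex cone, so $\beta(\tau)$ is continuous by dominated
convergence.

Put $\eta=\sqrt{8\ell/k}$. The map
$\tau\mapsto(\eta/\max\{\eta,|\beta_i(\tau)|\})_i$ sends the cube
$[\min\{1,\eta/\sqrt{2\ell}\},1]^k$ continuously into itself. Let $\tau$ be a fixed
point, given by Brouwer's theorem. Then $\tau_i|\beta_i|\le\eta$ for all $i$, and
$\tau_i=1$ for all but at most $2\ell/\eta^2=k/4$ indices.

By Milman--Pajor, the set $U=(Q_\tau-\beta)\cap(\beta-Q_\tau)\subset D$ has volume at
least $(\pi/4e)^k$. Let $s'+\ii s''\in U$ with $s',s''$ real. Since
$\beta\pm(s'+\ii s'')\in Q_\tau$,
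\[
 |\re\Psi_{s'\tau\omega}(y)-\im\Psi_{s''\tau\omega}(y)|
 \le\re\Psi_{\beta\tau\omega}(y)\le\eta\re\Psi_\omega(y).
\]
Replacing $y$ by $-y$ changes the sign of the imaginary part only. Hence
$U\subset U_1+\ii U_2$, where
\begin{align*}
 U_1&=\{v\in[-1,1]^k:\ |\re\Psi_{v\tau\omega}|\le\eta\re\Psi_\omega\text{ on }A\},\\
 U_2&=\{v\in[-1,1]^k:\ |\im\Psi_{v\tau\omega}|\le\eta\re\Psi_\omega\text{ on }A\}.
\end{align*}
Both sets are symmetric and convex. By Brunn--Minkowski, $\vol(U_1\cap(U_2+t))$ is
largest at $t=0$, so
\[
 (\pi/4e)^k\le\vol(U_1)\vol(U_2)=\int_{[-2,2]^k}\vol(U_1\cap(U_2+t))\,dt
 \le4^k\vol(U_1\cap U_2).
\]
Partial coloring now gives $v\in C(U_1\cap U_2)\cap[-1,1]^k$ with at least $k/2$
coordinates equal to $\pm1$. At least $k/4$ of these have $\tau_i=1$. After changing the
sign of $v$ if necessary, $v_i\tau_i=-1$ for at least $k/8$ indices. Thus
$\omega'=\omega(\mathbf1+v\tau)$ has the required support and satisfies \eqref{eq:step}.

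Start from $\omega=\mathbf1$ and repeat this step until the support has size below
$C_0\ell$. The relative errors in \eqref{eq:step} are dominated by a geometric series
with sum $C/\sqrt{C_0}$. For large $C_0$ the result satisfies
$|\Psi_\omega-\Psi_{\mathbf1}|\le\frac12\re\Psi_{\mathbf1}$. Set $\omega_i=0$ whenever
$\chi_i$ is trivial. Averaging over $y$ then gives $\sum_i\omega_i\le3n/2$. Rounding the
weights down to integers changes $\Psi_\omega$ by at most $2C_0\ell$.
\end{proof}

We can now bound the approximate rank of the averaged plane waves. Write
$e_q(t)=e^{2\pi\ii t/q}$.

\begin{proposition}\label{prop:rank}
Let $q\ge2$, $0<\epsilon\le1/2$ and $r=\log(nq/\epsilon)$. For
$\kappa,v\in(\Z_q^p)^n$ put
\[
 K(\kappa,v)=\E_g\,e_q\Bigl(\sum_i\kappa_i\cdot v_{g(i)}\Bigr).
\]
There are at most $e^{Cr^2}$ functions of $v$ whose complex span approximates every
$K(\kappa,\cdot)$ uniformly within $\epsilon$.
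\end{proposition}

\begin{proof}
Let $A=\Z_q^p\times\Z_q$, so that $\ell=\log|A|\le Cr$. Given $\kappa$, define the
characters $\chi_i(v',t)=e_q(\kappa_i\cdot v'+t)$ of $A$, and let
$\Psi=\sum_i(1-\chi_i)$. Let $\cS$ be the set of all sums of at most $C\ell$ terms
$\omega(1-\chi)$, with $\omega\in\{0,\dots,2n\}$ and $\chi$ a character of $A$. This set
does not depend on $\kappa$, and $|\cS|\le e^{Cr^2}$. By Lemma~\ref{lem:sparse}, some
$\tilde\Psi\in\cS$ satisfies $|\tilde\Psi-\Psi|\le\frac12\re\Psi+C_1r$.

\emph{Choice of phases.} A \emph{lift} of $v$ is a tuple $y_j=(v_j-v_0,t_j)\in A$,
$1\le j\le n$, determined by a choice of $v_0\in\Z_q^p$ and $t_1,\dots,t_n\in\Z_q$. Put
$Z_{ij}=\chi_i(y_j)$ and $\bar\kappa=\sum_i\kappa_i$. For every lift,
\begin{equation}\label{eq:lift}
 K(\kappa,v)=e_q\Bigl(\bar\kappa\cdot v_0-\sum_jt_j\Bigr)P(Z).
\end{equation}
The numbers $z=z(Z)=\frac1n\sum_j\Psi(y_j)$ and $\tilde z=\frac1n\sum_j\tilde\Psi(y_j)$
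satisfy
\begin{equation}\label{eq:zz}
 |\tilde z-z|\le\tfrac12\re z+C_1r .
\end{equation}
For each pair $(\tilde\Psi,v)$, fix a lift that minimizes $\re\tilde z$. Call $v$
\emph{accepted} if this minimum is at most $(12+C_1)r$. The lift and the decision depend
on $\kappa$ only through $\tilde\Psi$.

\emph{Rejected inputs.} Suppose $|K(\kappa,v)|>\epsilon$. Apply Lemma~\ref{lem:per}(i)
to the matrix $(e_q(\kappa_i\cdot v_j))_{ij}$, and let $i',j'$ be the resulting indices.
The lift with $v_0=v_{j'}$ and $t_j=-\kappa_{i'}\cdot(v_j-v_{j'})$ has
$Z_{ij}=e_q((\kappa_i-\kappa_{i'})\cdot(v_j-v_{j'}))$, so it has $\re z\le8r$. By
\eqref{eq:zz}, $v$ is accepted. Hence $|K(\kappa,v)|\le\epsilon$ at every rejected $v$.

\emph{Accepted inputs.} For the fixed lift of an accepted $v$, \eqref{eq:zz} gives first
$\re z\le Cr$ and then $|\tilde z-z|\le Cr$. Let $S=\sum_i\arg\chi_i(y_{g(i)})$ and
$T=S+\im\tilde z$. Then $P(Z)=e^{-\ii\im\tilde z}\,\E_ge^{\ii T}$, and
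$\E_ge^{2|T|}\le e^{Cr}$ by Lemma~\ref{lem:per}(ii). For $k=\lceil C_2r\rceil$ with
$C_2$ large,
\begin{equation}\label{eq:taylor}
 \Bigl|\E_ge^{\ii T}-\sum_{l<k}\frac{\ii^l\,\E_gT^l}{l!}\Bigr|
 \le\frac{\E_g|T|^k}{k!}\le2^{-k}e^{Cr}\le\epsilon .
\end{equation}

Let $H_y=\#\{j:y_j=y\}$, $y\in A$, be the histogram of the lift. The number
$\im\tilde z$ is linear in $H$. Each term in the expansion of $S^l$ depends on
$y_{g(i)}$ for $l'\le l$ distinct indices $i$. The probability that these take
prescribed values, among which $y$ occurs $m_y$ times, is
$\prod_y(H_y)_{m_y}/(n)_{l'}$, where $(\cdot)_m$ is the falling factorial. So, for fixed
$\kappa$, the sum in \eqref{eq:taylor} is a polynomial in $H$ of degree less than $k$.

By \eqref{eq:lift}, $K(\kappa,\cdot)$ is within $\epsilon$ of the span of the functions
\begin{equation}\label{eq:features}
 v\longmapsto\mathbf1\{v\text{ accepted}\}\;
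 e_q\Bigl(\bar\kappa\cdot v_0-\sum_jt_j\Bigr)\,e^{-\ii\im\tilde z}\prod_{y\in A}H_y^{\alpha_y},
\end{equation}
where $\tilde\Psi\in\cS$, $\bar\kappa\in\Z_q^p$ and $\sum_y\alpha_y<k$. There are at most
$|\cS|\,q^p(|A|+1)^k\le e^{Cr^2}$ of them.
\end{proof}

The last lemma discretizes the weights with an error independent of $n$.

\begin{lemma}\label{lem:round}
Let $\|u\|_1\le1$ and let $R\ge1$ be an integer. There is $\kappa\in(\Z^p)^n$ with
$\|\kappa\|_1\le R$ and $\E_g|(u-\kappa/R)\cdot gx|\le CR^{-1/2}$ for all $x\in\Omega$.
\end{lemma}

\begin{proof}
Split the entries of $u$ into $2p$ classes, by their sign and their position within a
point. In each class, round the partial sums of the absolute values of $Ru$ down to
integers. Let the successive differences, with the sign of the class, be the entries of
$\kappa$. Then $\|\kappa\|_1\le R$.

Let $\eta\in\R^n$ collect the entries of $u-\kappa/R$ at one position. We have
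$\|\eta\|_\infty\le1/R$, $\|\eta\|_1\le2$ and $|\sum_i\eta_i|\le2/R$. For
$t\in[-1,1]^n$, the numbers $\E_gt_{g(i)}t_{g(i')}$ lie in $[-1,1]$ and take one common
value for $i\ne i'$. Therefore
\[
 \E_g\Bigl(\sum_i\eta_it_{g(i)}\Bigr)^2\le2\|\eta\|_2^2+\Bigl(\sum_i\eta_i\Bigr)^2\le8/R .
\]
Take square roots and sum over the $p$ positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
By convexity it suffices to treat $\phi=\cG[h(u\cdot x)]\in\cD$. Let
$R=\lceil C_3\epsilon^{-2}\rceil$ with $C_3$ large, take $\kappa$ from
Lemma~\ref{lem:round}, and put $v=\lfloor Rx\rfloor$ entrywise. By \eqref{eq:ridge},
\begin{equation}\label{eq:disc}
 \Bigl|\phi(x)-\E_g\,h\Bigl(R^{-2}\sum_i\kappa_i\cdot v_{g(i)}\Bigr)\Bigr|\le CR^{-1/2}.
\end{equation}

Next we reduce to $n\le n_0:=R^3(2R+1)^p$. At most $R$ of the $\kappa_i$ are nonzero, so
the expectation involves at most $R$ draws without replacement from $v_1,\dots,v_n$. If
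$n>n_0$, round the empirical distribution of the $v_j$ to that of a list $v'$ of $n_0$
grid points. The total variation error is at most $(2R+1)^p/n_0=R^{-3}$. For either
list, $R$ draws with and without replacement differ in total variation by at most
$R^2/n_0$. So replacing $v$ by $v'$, and deleting $n-n_0$ zero blocks of $\kappa$,
changes the expectation by at most $C/R$. The list $v'$ depends only on $x$.

Finally put $q=4R^2$. By \eqref{eq:fourier}, the expectation in \eqref{eq:disc} equals
$\sum_lc_lK(l\kappa,v)$. Apply Proposition~\ref{prop:rank} with accuracy $\epsilon/C$,
for which $r\le C\log(1/\epsilon)$. Let $V$ be spanned by the real and imaginary parts of
\eqref{eq:features}, viewed as functions of $x$.

To evaluate these functions, one enumerates $\cS$; no sparsifier has to be computed. The
minimizing lift is found by trying every $v_0$, since for fixed $v_0$ each $t_j$ can be
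optimized separately.
\end{proof}

We will use Theorem~\ref{thm:width} in the following form. For every $N\ge1$, some space
$V_N$ of dimension at most $N$ approximates $\cF$ uniformly within
\begin{equation}\label{eq:epsN}
 \epsilon_N=Ce^{-c\sqrt{\log N}} .
\end{equation}
For bounded $N$ one may take $V_N=\{0\}$.

\subsection{Approximation error}

The next theorem has the same form and the same norm budget as \cite[Theorem~1]{YZ}. The
factor $\delta_{G,\Gamma,\sigma}$ is replaced by one that tends to zero with the width,
uniformly over the whole ball.

\begin{theorem}\label{thm:app}
For every $n,m\ge1$, every probability measure $\mu$ on $\Omega$ and every
$f_*\in\cB^G$, there are parameters $\Theta_*$ of width $m$ with
\[
 \|f_*-f_m^G(\cdot;\Theta_*)\|_\mu^2\le\frac{C\|f_*\|_\cB^2}{m}\,e^{-c\sqrt{\log m}},
 \qquad\|\Theta_*\|_\cP^2\le2\|f_*\|_\cB^2 .
\]
\end{theorem}

\begin{proof}
We match the target exactly on a low-dimensional space and pay the Monte Carlo error
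only on the remainder. Related uses of this idea appear in \cite{Mak,SX,HOL}.

We may assume $\|f_*\|_\cB=1$, and $m\ge8$ since otherwise the zero network suffices.
Put $N=\lfloor m/8\rfloor$ and $\epsilon=\epsilon_N$. By \eqref{eq:hull}, $f_*$ is
uniformly within $\epsilon/\sqrt m$ of a finite sum $\frac2m\sum_kt_k^0\phi_k$ with
$\phi_k\in\cD$, $t_k^0\in[0,1]$ and $\sum_kt_k^0=m/2$. Here atoms may be repeated. Let
$\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V_N$, and put
$\psi_k=\phi_k-\Pi\phi_k$, so that $\|\psi_k\|_\mu\le\epsilon$. Let $t$ minimize
\[
 \Phi(t)=\Bigl\|\sum_k(t_k-t_k^0)\psi_k\Bigr\|_\mu^2+3\epsilon^2\sum_kt_k(1-t_k)
\]
subject to $t_k\in[0,1]$, $\sum_kt_k=m/2$ and $\sum_k(t_k-t_k^0)\Pi\phi_k=0$.

Let $J=\{k:0<t_k<1\}$ and suppose $|J|\ge2(N+1)$. The directions in $\R^J$ that preserve
the linear constraints form a space of dimension at least $|J|/2$. The positive
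semidefinite form $\|\sum_{k\in J}s_k\psi_k\|_\mu^2$ has trace at most $|J|\epsilon^2$,
so it is at most $2\epsilon^2$ on some unit vector of that space. Along this vector
$\Phi$ is strictly concave, which contradicts minimality. Hence $t$ has at most
$m/2+2N+1\le m$ nonzero entries.

So $\frac2m\sum_kt_k\phi_k$ is an invariant network of width $m$, with
$\|\Theta_*\|_\cP^2=\frac4m\sum_kt_k^2\le2$. Its squared distance from
$\frac2m\sum_kt_k^0\phi_k$ is at most
$4m^{-2}\Phi(t)\le4m^{-2}\Phi(t^0)\le6\epsilon^2/m$. Now use \eqref{eq:epsN}.
\end{proof}

\subsection{Estimation error}

A symmetric class that contains a fixed nonzero constant has Rademacher complexity at
least of order $M^{-1/2}$. The global complexity used in \cite{YZ} therefore cannot
detect a better rate. The gain appears after localization.

\begin{definition}[Local Rademacher complexity \cite{BBM}]
For independent $X_1,\dots,X_M\sim\mu$ and independent uniform signs $\xi_i$, let
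\[
 \cR(t)=\E\sup_{f\in\cF,\ \|f\|_\mu\le t}\ \frac1M\sum_{i=1}^M\xi_if(X_i).
\]
\end{definition}

\begin{lemma}\label{lem:entropy}
For every $\eta>0$, the set $\cD$ can be covered by $\exp(C\eta^{-2p/(p+1)})$ balls of
radius $\eta$ in $C(\Omega)$.
\end{lemma}

\begin{proof}
Since $\cD$ is bounded, we may assume $\eta\le1$. By Lemma~\ref{lem:round} with
$R=\lceil C\eta^{-2}\rceil$, we can replace $u$ in $\cG[h(u\cdot x)]$ by $\kappa/R$ at a
cost of $\eta/2$. The profiles $h$ in \eqref{eq:ridge} have an $\eta/2$-net on $[-1,1]$
of size $e^{C/\eta}$. The group average depends on $\kappa$ only through the multiset of
its nonzero blocks. By the usual generating function for partitions, for $0<s\le1$ the
number of such multisets is at most
\[
 e^{sR}\prod_{v\in\Z^p\setminus\{0\}}\bigl(1-e^{-s\|v\|_1}\bigr)^{-1}
 \le\exp\Bigl(sR+C\sum_{j\ge1}\frac1j\sum_{l\ge1}l^{p-1}e^{-sjl}\Bigr)
 \le e^{sR+Cs^{-p}} .
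\]
Take $s=R^{-1/(p+1)}$, and note that $2p/(p+1)\ge1$.
\end{proof}

\begin{proposition}\label{prop:local}
There is $c>0$ such that, with $\rho_M=M^{-1/2}e^{-c\sqrt{\log M}}$,
\[
 \cR(t)\le C\bigl(t\sqrt{\rho_M}+\rho_M\bigr)\qquad\text{for all }n,\ M,\ \mu\text{ and }t>0 .
\]
\end{proposition}

\begin{proof}
Let $N=\lfloor M^{1/4}\rfloor$. Condition on the sample, and give $\R^M$ the empirical
inner product $\langle\cdot,\cdot\rangle_M$. Let $\Pi$ be the orthogonal projection onto
the restriction of $V_N$ to the sample. Then
\[
 \langle\xi,f\rangle_M\le\|\Pi\xi\|_M\|f\|_M+\langle\xi,(I-\Pi)f\rangle_M,
 \qquad\E_\xi\|\Pi\xi\|_M\le\sqrt{N/M}.
\]
The last inner product has the same supremum over $\cF$ as over $\cD$. The set
$(I-\Pi)\cD$ has radius at most $\epsilon_N$ and inherits the covering bound of
Lemma~\ref{lem:entropy}. Dudley's inequality bounds the expected supremum by
\[
 \frac C{\sqrt M}\int_0^{\epsilon_N}\eta^{-p/(p+1)}\,d\eta
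 \le\frac{C\epsilon_N^{1/(p+1)}}{\sqrt M}\le C\rho_M .
\]
By symmetrization and contraction, $\E\sup\|f\|_M^2\le t^2+C\cR(t)$, where the supremum
runs over $f\in\cF$ with $\|f\|_\mu\le t$. Hence
\[
 \cR(t)\le\sqrt{N/M}\,\sqrt{t^2+C\cR(t)}+C\rho_M .
\]
Solve for $\cR(t)$ and use $N/M\le C\rho_M$.
\end{proof}

\subsection{Generalization error}

\begin{assumption}\label{as:data}
The pairs $(X_i,Y_i)_{i=1}^M$ are i.i.d., with $X_i\sim\mu$ and
$Y_i=f_*(X_i)+\zeta_i$. Here $\mu$ is any probability measure on $\Omega$,
$f_*\in\cB^G$, $|\zeta_i|\le1$ and $\E[\zeta_i\mid X_i]=0$.
\end{assumption}

We use the regularized empirical risk of \cite{YZ},
\[
 J_\lambda(\Theta)=\frac1M\sum_{i=1}^M\bigl(f_m^G(X_i;\Theta)-Y_i\bigr)^2
 +\lambda\bigl(\|\Theta\|_\cP^2+1\bigr).
\]
Since its infimum need not be attained, let $\hat\Theta$ be any parameter of width $m$
with $J_\lambda(\hat\Theta)\le\inf J_\lambda+\lambda$.

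\begin{theorem}\label{thm:gen}
Suppose that Assumptions~\ref{as:act} and~\ref{as:data} hold. Let $0<\delta<1$ and
$\lambda\ge C(\rho_M+M^{-1}\log(2/\delta))$. With probability at least $1-\delta$,
\[
 \|f_m^G(\cdot;\hat\Theta)-f_*\|_\mu^2
 \le\frac{C\|f_*\|_\cB^2}{m}\,e^{-c\sqrt{\log m}}+C\lambda\bigl(1+\|f_*\|_\cB^2\bigr).
\]
In particular, for $m\ge\sqrt M$ and the smallest admissible $\lambda$, the error is at
most
\[
 C\bigl(1+\|f_*\|_\cB^2\bigr)
 \Bigl(\frac{e^{-c\sqrt{\log M}}}{\sqrt M}+\frac{\log(2/\delta)}M\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\rho=\rho_M+M^{-1}\log(2/\delta)$ and $t^2=C_4\rho$. For $f\in\cF$ with
$\|f\|_\mu\le t$, the variables $f(X)^2$ and $\zeta f(X)$ are bounded by $C$ and have
variance at most $Ct^2$. By contraction, both classes have Rademacher complexity at most
$C\cR(t)$. Talagrand's inequality \cite[Theorem~2.1]{BBM} shows that, with probability
at least $1-\delta$, all these $f$ satisfy
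\[
 \bigl|\|f\|_M^2-\|f\|_\mu^2\bigr|+2|\langle\zeta,f\rangle_M|
 \le C\Bigl(\cR(t)+t\sqrt{\tfrac{\log(2/\delta)}M}+\tfrac{\log(2/\delta)}M\Bigr)
 \le\frac{t^2}2 .
\]
The last step uses Proposition~\ref{prop:local} and a large $C_4$. We work on this
event.

Let $B=\|f_*\|_\cB$. Given $\Theta$, put $f=f_m^G(\cdot;\Theta)-f_*$ and
$s=\max\{\|\Theta\|_\cP+B+1,\ \|f\|_\mu/t\}$. By \eqref{eq:hull}, the preceding bound
applies to $f/s$. Since $s\ge1$, the excess empirical risk
$\mathcal E(\Theta)=\|f\|_M^2-2\langle\zeta,f\rangle_M$ satisfies
\begin{equation}\label{eq:iso}
 \bigl|\mathcal E(\Theta)-\|f\|_\mu^2\bigr|\le\frac{s^2t^2}2
 \le\frac12\|f\|_\mu^2+\lambda\bigl(\|\Theta\|_\cP^2+B^2+1\bigr),
\end{equation}
provided that $\lambda\ge3t^2/2$.

The quantities $J_\lambda(\Theta)$ and
$\mathcal E(\Theta)+\lambda(\|\Theta\|_\cP^2+1)$ differ by a term independent of
$\Theta$. Apply \eqref{eq:iso} to $\hat\Theta$ and to the parameters $\Theta_*$ of
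Theorem~\ref{thm:app}:
\begin{align*}
 \tfrac12\|f_m^G(\cdot;\hat\Theta)-f_*\|_\mu^2
 &\le\mathcal E(\hat\Theta)+\lambda(\|\hat\Theta\|_\cP^2+B^2+1)\\
 &\le\mathcal E(\Theta_*)+\lambda(\|\Theta_*\|_\cP^2+B^2+2)\\
 &\le\tfrac32\|f_m^G(\cdot;\Theta_*)-f_*\|_\mu^2+\lambda(6B^2+3).
\end{align*}
Theorem~\ref{thm:app} completes the proof.
\end{proof}

We do not claim that $J_\lambda$ can be minimized efficiently. With more samples,
however, Theorem~\ref{thm:width} gives an algorithm that needs neither nonconvex
optimization nor a sum over $S_n$.

\begin{corollary}\label{cor:alg}
Suppose that Assumptions~\ref{as:act} and~\ref{as:data} hold with $\|f_*\|_\cB\le1$, and
let $0<\epsilon\le1/2$. From $\exp(C\log^2(1/\epsilon))$ samples, and with
$n\exp(C\log^2(1/\epsilon))$ elementary operations, one can compute $\hat f$ with
$\E\|\hat f-f_*\|_\mu^2\le\epsilon^2$.
\end{corollary}

\begin{proof}
Take $V$ from Theorem~\ref{thm:width} with accuracy $\epsilon/4$. Fit least squares over
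$V$, and truncate the result at the uniform bound $C$ of $\cF$. By
\cite[Theorem~11.3]{GKKW}, the expected squared error is at most
$C(1+\log M)\dim V/M+8\inf_{f\in V}\|f-f_*\|_\mu^2$.
\end{proof}

\section{Discussion on the size of the gain}

We now show that the gain cannot be much larger, and that it requires encoding the
symmetry. In this section $\sigma$ is not affine, $m,M\ge16$, and
$\cL(t)=\sqrt{\log t\,\log\log t}$. We write $x_i^1$ for the first coordinate of the
point $x_i$, and $x^1=(x_1^1,\dots,x_n^1)$.

\subsection{Limits of the gain}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item If $n\ge\sqrt{\log M}$, there is $\mu$ with the following property. For every
estimator $\hat f$, some model satisfying Assumption~\ref{as:data} with
$\|f_*\|_\cB\le1$ has $\E\|\hat f-f_*\|_\mu^2\ge M^{-1/2}e^{-C\cL(M)}$.
\item If $\epsilon\le c$ and $n\ge\log(1/\epsilon)$, every space $V$ with the
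approximation property of Theorem~\ref{thm:width} has dimension at least
$\exp(c\log^2(1/\epsilon)/\log\log(1/\epsilon))$.
\item For each $m$ there are $n$, $\mu$ and $f_*\in\cB^G$ with $\|f_*\|_\cB\le1$ such that
$\|f_*-f_m^G(\cdot;\Theta)\|_\mu^2\ge m^{-1}e^{-C\cL(m)}$ whenever $\|\Theta\|_\cP\le m$.
\end{enumerate}
\end{theorem}

As in Barron's lower bound \cite{Barron}, the hard targets are built from cosines. We
need three lemmas. The first is a form of the ridgelet inversion formula \cite{SM}.

\begin{lemma}\label{lem:cos}
If $F$ is real and smooth and $\|u\|_1\le1$, then
$\|F(u\cdot x)\|_\cB\le C\|F\|_{C^6[-2,2]}$. In particular,
$\|\cos(w\cdot x)\|_\cB\le C(1+\|w\|_1)^6$.
\end{lemma}

\begin{proof}
After multiplication by a cutoff, $F$ is supported in $[-2,2]$. Normalize the Fourier
transform by $F(t)=\int\hat F(\omega)e^{\ii\omega t}d\omega$. Since $\sigma$ is real and
not a polynomial, some $\varphi\in C_c^\infty(0,\infty)$ has
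$\langle\hat\sigma,\varphi\rangle=1$. For $s>0$ define $\eta(s,\cdot)$ by
$\int\eta(s,b)e^{\ii\omega b}db=\omega\varphi(\omega)\hat F(s\omega)$. The right side has
$C^3$ norm at most $C\|F\|_{C^6}(1+s)^{-3}$, so
\[
 |\eta(s,b)|\le C\|F\|_{C^6}(1+s)^{-3}(1+|b|)^{-3}.
\]
Furthermore,
\[
 \int_0^\infty\!\!\int\eta(s,b)\sigma(st+b)\,db\,ds
 =\Bigl\langle\hat\sigma,\ \varphi(\omega)\int_0^\infty\omega\hat F(s\omega)
 e^{\ii s\omega t}ds\Bigr\rangle
 =\int_0^\infty\hat F(\omega)e^{\ii\omega t}d\omega .
\]
Twice the real part of this is $F(t)$. Put $t=u\cdot x$ and integrate $|\eta|$ against
$1+s+|b|$.
\end{proof}

The second lemma is Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $N\ge2\sqrt M$. Suppose that $|f_k|\le1$, that $e_1,\dots,e_N$ are orthonormal in
$L^2(\mu)$, and that $\langle f_k,e_l\rangle_\mu=\alpha\mathbf1\{k=l\}$ for $k,l\le N$,
with $\alpha>0$. For $\omega\in\{\pm1\}^N$ put $f_\omega=\frac1{4N}\sum_k\omega_kf_k$,
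and let $Y\in\{\pm\frac12\}$ have conditional mean $f_\omega(X)$. Then every estimator
based on $M$ samples has $\E\|\hat f-f_\omega\|_\mu^2\ge\alpha^2/(64N)$ on average over
$\omega$.
\end{lemma}

\begin{proof}
We have $\Pr(Y=\frac12\mid X)=\frac12+f_\omega(X)\in[\frac14,\frac34]$. Changing one sign
moves this probability by at most $1/(2N)$. The two laws of the sample thus have
Kullback--Leibler divergence at most $4M/(3N^2)\le1/3$, and total variation distance at
most $1/2$. So the sign of $\langle\hat f,e_k\rangle_\mu$ differs from $\omega_k$ with
average probability at least $1/4$. By Bessel's inequality, each such error contributes
at least $(\alpha/4N)^2$ to the loss.
\end{proof}

The third lemma concerns ordinary networks and invariant targets.

\begin{lemma}\label{lem:lines}
Let $n\ge2$ and $W\ge\max\{n!,16\}$. There are $\mu$ and $f_*\in\cB^G$ with
$\|f_*\|_\cB\le1$ such that every ordinary network of width $W$ with
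$\|\Theta\|_\cP\le W$ satisfies
\[
 \|f_*-f_W(\cdot;\Theta)\|_\mu^2\ge W^{-1}\bigl(n\,W^{1/(n-1)}\log W\bigr)^{-C}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=n\lceil W^{1/(n-1)}\rceil$. Consider the vectors in $\{1,\dots,\Lambda\}^n$
with distinct entries and largest entry $\Lambda$. No two are parallel, and they form
$\binom{\Lambda-1}{n-1}\ge W$ orbits of size $n!$. Choose a union $\mathcal K$ of orbits
with $2W\le|\mathcal K|\le3W$.

Let $L=\lceil C_5\log W\rceil$. Under $\mu$, let the $x_i^1$ be independent, each
distributed as the mean of $L$ independent uniform variables on $[-1,1]$. Set the other
coordinates to zero. The characteristic function of $x^1$ is
$\prod_i(\sin(\omega_i/L)/(\omega_i/L))^L$. It vanishes on
$\pi L\Z^n\setminus\{0\}$, and has modulus at most $e^{-L}$ when
$\|\omega\|_\infty\ge\pi L$. For $k\in\mathcal K$ put $\omega^k=8\pi L\Lambda k$ and
$e_k=\sqrt2\cos(\omega^k\cdot x^1)$. These functions are orthonormal. By
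Lemma~\ref{lem:cos}, their Barron norms are at most $B_0=C(nL\Lambda^2)^6$. So
$f_*=(B_0|\mathcal K|)^{-1}\sum_ke_k$ is invariant and has norm at most one.

A line through the origin comes within $\ell_\infty$ distance $\pi L$ of at most one
$\omega^k$. Otherwise two vectors $k\ne k'$ would be within $1/(8\Lambda)$ of parallel
vectors. Their $2\times2$ minors would then be integers of modulus less than one, so $k$
and $k'$ would be parallel.

By \eqref{eq:fourier}, a normalized neuron is a combination of plane waves whose
frequencies lie on one such line, with coefficients of total modulus at most $C$. Its
inner product with $e_k$ is therefore at most $Ce^{-L}$ in modulus, for all but one $k$.
Hence at least $W$ indices $k$ satisfy
\[
 |\langle f_W,e_k\rangle_\mu|\le CWe^{-L}\le(2B_0|\mathcal K|)^{-1},
\]
if $C_5$ is large. Bessel's inequality gives $\|f_*-f_W\|_\mu^2\ge1/(36B_0^2W)$.
\end{proof}

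\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use one construction for (i) and (ii). Fix $N\ge1$ and $1\le s\le n$. Divide the $n$
points into $s$ blocks of sizes $n_1,\dots,n_s\ge n/(2s)$. Draw $t$ uniformly from
$[0,1]^s$, place every point of block $j$ at $(t_j,0,\dots,0)$, and let $\mu$ be the
resulting law.

With $\Lambda=s\lceil N^{1/s}\rceil$ there are $\binom\Lambda s\ge N$ strictly increasing
vectors $k\in\{1,\dots,\Lambda\}^s$. For $N$ of them put
\[
 f_k=B_1^{-1}\,\cG\Bigl[\cos\Bigl(2\pi\sum_{i\le s}k_ix_i^1\Bigr)\Bigr],\qquad
 e_k=\sqrt2\cos(2\pi k\cdot t),\qquad B_1=C(s\Lambda)^6 .
\]
Then $|f_k|\le1$ and $\|f_k\|_\cB\le1$ by Lemma~\ref{lem:cos}. The $e_k$ are orthonormal.

On the support of $\mu$, $B_1f_k$ is a mixture of the functions
$\cos(2\pi\sum_ik_it_{\tau(i)})$, where $\tau(i)$ is the block that contains $g(i)$. Such
a function is orthogonal to $e_l$ unless $\tau$ is onto. If $\tau$ is onto, it is
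orthogonal to $e_l$ unless $\tau$ is the identity and $k=l$, because both vectors are
increasing. The identity has probability $\prod_jn_j/(n)_s\ge(2s)^{-s}$. Thus
\begin{equation}\label{eq:alpha}
 \langle f_k,e_l\rangle_\mu=\alpha\mathbf1\{k=l\},\qquad
 \alpha\ge\exp\Bigl(-Cs\log(2s)-\frac{C\log N}s\Bigr).
\end{equation}

(i) Take $N=\lceil2\sqrt M\rceil$ and $s=\lceil\sqrt{\log M/\log\log M}\rceil\le n$. Then
$\alpha\ge e^{-C\cL(M)}$, and Lemma~\ref{lem:assouad} applies. Its targets are invariant
and have norm at most one, and its noise is bounded by $3/4$.

(ii) Put $r=\log(1/\epsilon)$, $s=\lfloor c_1r/\log r\rfloor$ and
$N=\lfloor e^{c_1sr}\rfloor$. For small $c_1$ and $\epsilon$, \eqref{eq:alpha} gives
$\alpha>\sqrt2\,\epsilon$. Project $L^2(\mu)$ onto the span of the $e_k$. This maps $f_k$
to $\alpha e_k$. If $\dim V\le N/2$, the squared distances of the $e_k$ from the image of
$V$ sum to at least $N/2$. Some $f_k$ is then at distance at least
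$\alpha/\sqrt2>\epsilon$ from $V$. Hence $\dim V>N/2$.

(iii) An invariant network of width $m$ is an ordinary network of width $W=m\,n!$ with the
same path norm. Apply Lemma~\ref{lem:lines} with
$n=1+\lceil\sqrt{\log m/\log\log m}\rceil$.
\end{proof}

Take $p=1$, so that $n=d$. A function invariant under $S_d$ is invariant under each of its
subgroups. Part (i) therefore holds for every group of coordinate permutations, including
the symmetry groups of images and graphs. It also shows that the error
$(|G|M)^{-1/2}$, which would correspond to the full gain $|G|=d!$, is unattainable on the
invariant Barron ball for large $d$ unless $M\ge e^{cd^2}$.

\subsection{Learners without built-in symmetry}

Better upper bounds alone do not prove that encoding the symmetry helps, because an
ordinary network might adapt to an invariant target by itself. We rule this out.

Call a learning rule \emph{sign-equivariant} if reversing the signs of a fixed set of
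coordinates in all training inputs transforms the law of its output by the same reversal.
Minimizing $J_\lambda$ over ordinary networks has this property for every $m$ and
$\lambda$, when ties are broken symmetrically. So does gradient descent on a fully
connected network from a sign-symmetric initialization. The argument for part (ii) below
goes back to Ng \cite{Ng}.

\begin{theorem}\label{thm:plain}
\begin{enumerate}[(i)]
\item For each $m$ there are $n$, $\mu$ and $f_*\in\cB^G$ with $\|f_*\|_\cB\le1$ such that
$\|f_*-f_m(\cdot;\Theta)\|_\mu^2\ge m^{-1}(\log m)^{-C}$ whenever $\|\Theta\|_\cP\le m$.
\item For each $M$ there are $n$ and a model satisfying Assumption~\ref{as:data} with
$\|f_*\|_\cB\le1$ on which every sign-equivariant rule has
$\E\|\hat f-f_*\|_\mu^2\ge cM^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:lines} with $W=m$ and the largest $n$ such that $n!\le m$. Then
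$n\le C\log m$ and $m^{1/(n-1)}\le(n+1)^3$.

(ii) Let $n=N=\lceil2\sqrt M\rceil$, and let $\mu$ be uniform on $\{\pm1\}^d$. Apply
Lemma~\ref{lem:assouad} with $e_k=x_k^1$ and $f_k=\alpha x_k^1$. By Lemma~\ref{lem:cos},
$\|f_k\|_\cB\le1$ for a small constant $\alpha$. The $2^N$ models are sign reversals of one
another, so a sign-equivariant rule has the same risk on all of them. The target with
$\omega=(1,\dots,1)$ is invariant.
\end{proof}

In summary, uniformly over the dimension and the data distribution, ordinary networks
remain at the Monte Carlo rates even on permutation-invariant targets. Group averaging
improves these rates by the factors $\exp(-(\log m)^{1/2+o(1)})$ and
$\exp(-(\log M)^{1/2+o(1)})$, and the exponent $1/2$ is optimal in both.

\begin{thebibliography}{99}\small

\bibitem{BDOT} M.~Bachmayr, G.~Dusson, C.~Ortner and J.~Thomas. Polynomial approximation of
symmetric functions. arXiv:2109.14771.

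\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a
sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and
Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011.

\bibitem{BBM} P.~L. Bartlett, O.~Bousquet and S.~Mendelson. Local Rademacher complexities.
\emph{Ann. Statist.} 33, 2005.

\bibitem{BKMT} A.~Basu, P.~K. Kothari, R.~Meka and S.~Tudose. Optimal sparsifiers for
abelian Cayley graphs. arXiv:2607.08261.

\bibitem{BVB} A.~Bietti, L.~Venturi and J.~Bruna. On the sample complexity of learning under
invariance and geometric stability. arXiv:2106.07148.

\bibitem{CLL} E.~Carlen, E.~H. Lieb and M.~Loss. An inequality of Hadamard type for
permanents. \emph{Methods Appl. Anal.} 13, 2006.

\bibitem{EMW} W.~E, C.~Ma and L.~Wu. A priori estimates of the population risk for two-layer
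neural networks. \emph{Commun. Math. Sci.} 17, 2019.

\bibitem{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{HOL} S.~Hayakawa, H.~Oberhauser and T.~Lyons. Positively weighted kernel quadrature
via subsampling. \emph{NeurIPS}, 2022.

\bibitem{Mak} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}
85, 1996.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari. Learning with invariances in random
features and kernel models. \emph{COLT}, 2021.

\bibitem{MP} V.~D. Milman and A.~Pajor. Entropy and asymptotic geometry of non-symmetric
convex bodies. \emph{Adv. Math.} 152, 2000.

\bibitem{Ng} A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational
invariance. \emph{ICML}, 2004.

\bibitem{PN} R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU
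neural networks. \emph{IEEE Trans. Inform. Theory} 69, 2023.

\bibitem{RR23} V.~Reis and T.~Rothvoss. Vector balancing in Lebesgue spaces. \emph{Random
Structures Algorithms} 62, 2023.

\bibitem{RR26} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

\bibitem{Roos} B.~Roos. New inequalities for permanents and hafnians and some
generalizations. arXiv preprint, 2019.

\bibitem{SHLSD} J.~W. Siegel, S.~Hordan, H.~Lawrence, A.~Syed and N.~Dym. Quantitative
approximation rates for group equivariant learning. arXiv:2602.20370.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy,
and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.

\bibitem{SM} S.~Sonoda and N.~Murata. Neural network with unbounded activation functions is
universal approximator. \emph{Appl. Comput. Harmon. Anal.} 43, 2017.

\bibitem{TJ} B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances
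for kernel regression. arXiv:2303.14269.

\bibitem{YZ} Y.~Yang and W.~Zhu. Statistical learning guarantees for group-invariant Barron
functions. arXiv:2509.23474.

\end{thebibliography}

\end{document}
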